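# Exponential Lower Bounds for Learning Büchi Automata through Families of DFAs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Schewe and Tang learn deterministic Büchi automata (DBAs) through families of DFAs (FDFAs). Their time bound is polynomial in the periodic FDFA of the target. This FDFA can be exponentially larger than the target DBA, but the learner may stop long before its own FDFA is canonical.

We show that early termination cannot avoid the blow-up, even with the most helpful oracle. There are DBAs with 8n states over six letters on which **every** run of the learner outputs at least 2^n states. This holds for all counterexamples and all ways of analysing them, and for classification trees as well as observation tables. For generalised Büchi conditions with d sets and 2d letters, we prove a bound of 2^Ω(√d log d). It also covers table- and tree-based learners that output the FDFA itself or its standard nondeterministic approximations. Finally, the periodic FDFA in the time bound cannot be replaced by the limit FDFA that the learner aims at, even if the oracle always returns shortest counterexamples.

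## 1 Introduction

In the framework of Angluin [1987], a learner identifies a language by asking an oracle whether words belong to it and whether conjectured automata recognise it. An incorrect conjecture is answered with a counterexample. For regular languages, the time needed is polynomial in the size of the minimal DFA and the length of the longest counterexample received so far.

The established learners for ω-regular languages take a detour. They learn a family of DFAs (FDFA) [Angluin and Fisman, 2016], and translate it when a nondeterministic Büchi automaton (NBA) is required [Li et al., 2021]. Li, Schewe and Tang [2024] showed that this route also leads to deterministic Büchi automata (DBAs), for which equivalence queries are cheap. We call their algorithm the *LST learner*. It aims at the *limit* FDFA of the target, and its running time is polynomial in the *periodic* FDFA.

Both of these canonical FDFAs can be exponentially larger than the minimal DBA. This is not yet a lower bound for the learner, which stops as soon as its DBA is correct. Li et al. [2024] illustrate the difference with the language L_n of the words that contain each of n letters infinitely often. Its canonical progress DFA has 2^n states, yet they report being unable to drive their learner beyond 2n states. One might therefore hope that a sharper analysis, better counterexamples, or a better use of counterexamples would give a polynomial bound.

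We show that none of these can succeed. For a family of 8n-state DBAs over six letters, no observation table or classification tree with fewer than 2^n states translates to a correct DBA, however it was found. A second family extends the obstruction, with the bound 2^Ω(√d log d) for d-state targets, to the FDFA and NBA learners. Both proofs use only two elementary properties of conjectures, and we show that these properties cannot give better exponents for the respective classes of targets.

We then turn to particular oracles. Under shortest counterexamples, the LST learner is superpolynomial even in the size of the limit FDFA. If the learner analyses the shortest decomposition of each counterexample, an adversarial oracle can force (d−2)! states on a d-state reachability automaton, and 2^(n−2) states and equivalence queries on L_n itself.

**Related work.** Earlier size bounds compare representations. Periodic FDFAs can be factorially larger than syntactic and limit FDFAs [Angluin and Fisman, 2016; Li et al., 2023], and the example L_n is due to Bohn and Löding [2022]. These bounds do not constrain a learner that stops at a non-canonical conjecture. Learning NBAs is hard under cryptographic assumptions [Angluin et al., 2020], and learning fully saturated FDFAs in polynomial time is impossible unless P = NP [Bohn et al., 2025]. The latter paper also remarks that the existing Büchi learners are not polynomial in their targets. Our bounds concern a class of algorithms, but they are unconditional and have small deterministic targets. We know of no earlier bound for these algorithms on such targets that holds for every oracle.

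Our view of conjectures is close to the black-box abstractions of Isberner [2015]. Tracking which runs survive a word is familiar from Kuperberg and Skrzypczak [2015]. Sect. 5 uses the classical cover-free property of lines [Kautz and Singleton, 1964], and Sect. 6 adapts the idea of Bohn and Löding [2021] of making states distinguishable with additional letters.

## 2 Preliminaries

**Automata.** Deterministic automata are complete, and A(x) is the state that A reaches on the word x. A DBA accepts an ω-word if its run takes accepting transitions infinitely often. A *sink* is a state that loops on every letter.

**Right congruences.** For P ⊆ Σ\*, we write x ∼_P y if xe ∈ P ⇔ ye ∈ P for all e ∈ Σ\*. The set of *periods* of an ω-language L is P(L) = {v ∈ Σ⁺ : v^ω ∈ L}. We call L *prefix independent* if uw ∈ L ⇔ w ∈ L for all u ∈ Σ\* and w ∈ Σ^ω. A pair (u,v) is a *decomposition* of uv^ω, of length |u|+|v|.

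**Families of DFAs.** An FDFA consists of a leading DFA and a progress DFA for each leading state. In the periodic and limit FDFAs of L, the leading states are the residuals u⁻¹L. The progress DFA at u⁻¹L is the minimal DFA of

- {v ∈ Σ⁺ : uv^ω ∈ L} in the periodic FDFA, and
- {v ∈ Σ⁺ : (uv)⁻¹L ≠ u⁻¹L or uv^ω ∈ L} in the limit FDFA.

If L has a DBA with d pairwise inequivalent states, its limit FDFA has O(d²) states. Indeed, a progress DFA only needs to follow the DBA and record whether an accepting transition has occurred.

**Readings of a progress DFA.** All conjectures that we examine have one leading state, so they consist of a single progress DFA N. Let K_f be the set of words that lead to the state f of N. The learners above read N in one of four ways.

1. The DBA B(N) of Li et al. [2024] follows N. Whenever N would enter a final sink, B(N) instead takes an accepting transition to the initial state.
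2. As an FDFA, N accepts the words uv^ω for which it accepts v.
3. The over-approximating NBA of Li et al. [2021] recognises the union of the sets Σ\*K_f^ω over the final states f.
4. Their under-approximating NBA uses only those words of K_f that also loop on f.

A reading is *correct* if it agrees with L on all ultimately periodic words. A *round* is a word that leads N to a final sink while none of its proper prefixes does. All four readings have the following properties.

- **(R1)** If v is a round, then v^ω is accepted.
- **(R2)** Every accepted word has a factor that N accepts.

**The LST learner.** The learner starts with one leading state. While there is only one, it keeps a prefix-closed set S of representatives and a set E of experiments, both initially {ε}. The *row* of a word x records for which e ∈ E we have xe ∈ P(L). The learner closes the table by moving words of SΣ with new rows into S. The DFA N has the states S, the final states S ∩ P(L), and an a-transition from s to the representative with the row of sa.

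From a counterexample to B(N), the learner derives an experiment that adds a state to the leading or the progress DFA. The words it uses for this are concatenations of factors of the counterexample and of words already in its tables. The leading DFA is refined only when these queries show that the membership of some ω-word depends on its prefix. Li et al. [2024, Theorem 1 and Corollary 1] prove that the learner outputs a correct DBA, in time polynomial in the periodic FDFA, the alphabet and the counterexample length.

## 3 Outline of Our Lower Bounds

To cover every oracle, we disregard how a conjecture was found and retain two of its properties.

**Definition 1.** A DFA N with states S ⊆ Σ\* and initial state ε is a *conjecture for L* if, for P = P(L),

- **(C1)** N(s) = s for all s ∈ S, and the final states are S ∩ P; and
- **(C2)** N(x) = N(y) for all x, y ∈ S ∪ SΣ with x ∼_P y.

Let L be prefix independent. No experiment can separate two prefixes, so a table- or tree-based FDFA learner never has a second leading state. Its progress queries then just ask whether xe ∈ P, whether it aims at the periodic, syntactic, recurrent or limit FDFA.

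Such a learner assigns each x ∈ S ∪ SΣ to a representative by looking only at these answers for x. A table compares rows, and a tree sifts x to a leaf. Each representative is assigned to itself and S is prefix closed, so N(s) = s follows by induction on |s|. Equivalent words give the same answers, which yields (C2). We thus have the following.

**Lemma 1.** *For a prefix-independent target L, every FDFA built by a table- or tree-based learner has one leading state, and its progress DFA is a conjecture for L.*

The weakness that we exploit is that each state of a conjecture is an actual word. To remember that some progress towards acceptance has been made, a conjecture needs a representative that makes this progress. That word has other effects too, and (C2) forces some transitions to respect them. A correct conjecture must then store information that a small DBA can ignore.

Sect. 4 applies this idea to the DBA reading, and Sect. 5 to all four readings. Sect. 6 studies particular oracles.

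## 4 From Small Targets to Large DBAs

**The target.** Let Σ = {r, f, t₀, t₁, c₀, c₁}, and call the last four letters *tests*. The DBA D_n has the states (h,b,m) ∈ ℤ_{2n} × {0,1} × {0,1} and starts in (0,0,0).

- The letter r adds 2 to h.
- The letter f leads to (h,1−b,1) if h ∈ {0,1}, and to (h,b,0) otherwise.
- A state *passes* t_k if h ≡ k (mod 2), and it passes c_k if (b,m) = (k,1). A passed test leads to (h,0,0), and a failed test to (h+1,0,0).

The accepting transitions are the failed tests. Let H_n be the language of D_n, and let P = P(H_n).

Intuitively, r rotates a ring of n bits and f flips the bit under a fixed head. The test c_k asks whether the bit flipped last has the value k, and every test clears the ring. A run watches only one cell.

Consider two runs on the same word, from any two states, and suppose that the first has no failure. The difference of their h-components changes only when the second run fails, and then it increases by one. After at most 2n such failures it is zero directly after a test, and the runs coincide from then on. Thus:

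(1) *If one run on a word has no failure, every run on it has at most 2n failures.*

Applying (1) after the last failure of a rejecting run shows that all states accept the same language. Hence H_n is prefix independent.

Call a finite word *forcing* if the run on it from every state has a failure. Every extension of a forcing word is in P, so all forcing words are ∼_P-equivalent. We also have:

(2) *If x contains a test, then xc₀ or xc₁ is forcing.*

To see this, let y ∈ {r,f}\* be the part of x after its last test. Every run starts y with b = m = 0. If it ends with m = 1, then y contains an f, and h ∈ {0,1} at the last f. The occurrences of f that flip b are then exactly those separated from the last one by a multiple of n letters r. So all runs that end with m = 1 end with the same b, and one of c₀, c₁ is failed by every run.

Now let N be a conjecture for H_n such that B(N) is correct. By (R1), every round is in P. Let U be the set of states of N reached by words over {r,f}, and let U_k be the set reached by words over {r,f,t_k}.

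**Forced transitions.** No word over {r,f,t_k} is in P, since the run from (k,0,0) never fails on these letters. No such word is therefore a round, and U₀ ∪ U₁ contains no final sink.

As H_n is not empty, N has a final sink σ. The word σ is in P, so it contains a test. By (2), some σc_j is forcing, and N(σc_j) = σ. By (C2), every forcing word of SΣ leads to σ. A state outside U is a word that contains a test, by (C1). Using (2) again, we obtain:

(3) *Every state outside U moves to σ on c₀ or on c₁.*

**Leaving U.** We claim that there are k ∈ {0,1} and x ∈ {r,f,t_k}\* such that

(4) *N(xy) ∉ U for all y ∈ {r,f}\*.*

Otherwise, each state of U₀ ∪ U₁ is taken into U by some word over {r,f}. Both U and U₀ ∪ U₁ are closed under r and f. Treating the states one after another, we obtain a single z ∈ {r,f}\* that takes all of U₀ ∪ U₁ into U.

The run of N on (t₀zt₁z)^ω then stays in U₀ ∪ U₁, so B(N) rejects this word. But t₀zt₁ is forcing, because z preserves the parity of h. The word is therefore in H_n, a contradiction.

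Fix k and x as in (4). By appending letters r, we may assume that their number in x is divisible by n.

**Storing the ring.** For β ∈ {0,1}^n and 0 ≤ i < n, let

y_β = f^{β₀} r f^{β₁} r ⋯ f^{β_{n−1}} r  and  z_i = r^i f r^{n−i}.

Let β and γ differ at position i. By (3) and (4), there is an ℓ such that x y_β z_i c_ℓ leads to σ. Suppose that x y_γ z_i c_ℓ also leads to a final sink. Both words are then rounds, as their proper prefixes lead into U_k.

Run D_n on both words from q = (k−2i,0,0). All tests in x are passed, and h is back at k−2i after x. In y_β and y_γ, only the block at position i can flip b. The word z_i flips b once more and sets m = 1. Just before c_ℓ, the two runs are therefore in (k−2i,0,1) and (k−2i,1,1), in some order. One of them passes c_ℓ and returns to q without any failure. The corresponding round is not in P, a contradiction.

The 2^n states N(xy_β) are thus distinct. They are reachable in B(N), since the words xy_β do not visit a final sink. This proves our main lemma.

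**Lemma 2.** *If N is a conjecture for H_n and B(N) is correct, then B(N) has at least 2^n reachable states.*

We separated these states by whether a word leads from them to a final sink. Minimising the progress DFA before translating it therefore does not help.

Nor is the FDFA format at fault. Take the DFA that simulates D_n and enters a final sink at failure number 2n+1. It has O(n²) states, and its DBA reading is correct by (1). For large n, no table or tree can produce it.

**The limit of the argument.** Let L ≠ ∅ be prefix independent and recognised by a DBA with d states, all reachable. Following Bohn and Löding [2022], consider Z = {x : xΣ\* ⊆ P(L)}. Call a transition *safe* if it lies on a cycle without accepting transitions. A non-empty path of safe transitions can be closed to such a cycle, and a rejecting run eventually uses only safe transitions. So x ∉ Z holds exactly when x labels a safe path. By the subset construction, the minimal DFA of Z has at most 2^d states.

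Name its states by shortest access words, and make a state final if its name is in P(L). The result N is a conjecture, because ∼_{P(L)} refines ∼_Z. Every suffix of a word in L has a prefix in Z, as it would otherwise have an infinite safe run. In particular, every finite word extends to a word of Z, so the class Z is the only sink. Hence B(N) accepts all of L. A word outside L has a suffix with no factor in Z, and is rejected. So Definition 1 cannot give more than a linear exponent.

**Lemma 3.** *Every non-empty prefix-independent language with a d-state DBA has a conjecture N with at most 2^d states for which B(N) is correct.*

## 5 Generalised Büchi Conditions

In a *generalised Büchi condition*, each letter covers a subset of d points. An ω-word satisfies the condition if it covers every point infinitely often. This language is prefix independent, and a DBA with d states recognises it by waiting for the points in turn.

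Let cov(x) be the set of points covered by the letters of x. The periods are the words that cover all points. They form one class of ∼_P, which is closed under extension. By (C2), a conjecture therefore has at most one final state. If it has one, this state is a sink, and all periods in SΣ lead to it.

**The target.** Let q ≥ 5 be prime. The points are the d = q² elements of 𝔽_q². There is a letter for each of the d non-vertical lines, which covers that line. For each point p there is also a letter p̄, which covers all points except p. Call the resulting language G_q, and put

T_q = ½ (q / (3 ln q))^{q−1} = 2^Ω(√d log d).

We consider two defects that a conjecture N for G_q can have.

- **(a)** N accepts a word s·a·p̄ that is not a period, where s ∈ S and a ∈ Σ.
- **(b)** Some set C of lines covers the plane, but N accepts no word over C.

Assume that N has neither defect. Then it has a final state, and for every transition from s to s′ on a letter a we have

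(5) cov(s′) ⊆ cov(sa).

Indeed, if p ∈ cov(s′) \ cov(sa), then s′p̄ is a period and leads to the final state. So N accepts s·a·p̄, which misses p. This is defect (a).

A union of at most q−1 lines contains no further line, since a line has q points and two lines share at most one. It also has fewer than d−1 points, so it contains no set cov(p̄). Suppose that s uses only lines, at most q−2 different ones, and that a is a line. Then (5) implies that s′ uses only letters of sa.

Let C be any set of lines that covers the plane, and follow an accepting run on a word over C. The run starts in ε and ends in a word that covers all points. Consider its first state that is not a word over C with at most q−2 different letters. By the previous paragraph, this state is a word over C with exactly q−1 different letters.

Now form C by choosing each line independently with probability ρ = 3 ln q / q. Each point lies on q lines, so it is missed with probability (1−ρ)^q ≤ q⁻³. Hence C covers the plane with probability at least 1−1/q > ½. A fixed state with exactly q−1 different lines is a word over C with probability ρ^{q−1}. The union bound gives |S|·ρ^{q−1} > ½, that is, |S| > T_q.

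Either defect makes all four readings incorrect. Under (a), some prefix v of s·a·p̄ is a round but not a period, and v^ω is wrongly accepted by (R1). Under (b), let v list the lines of C. Then v^ω is wrongly rejected by (R2). We have shown the following.

**Lemma 4.** *A conjecture for G_q with at most T_q states has defect (a) or (b), and none of its four readings is correct.*

**A matching upper bound.** Take any satisfiable generalised Büchi condition with d points and m letters. If every letter that covers p′ also covers some other fixed point p, delete p; this does not change the language. When no deletion is possible, the letters that avoid a point cover all other points. Two words are then ∼_P-equivalent exactly when they cover the same set. We call the sets cov(x) *spans*.

Let k = ⌈√d⌉. We define certain spans to be *bases*, starting with ∅. A base A other than the full set has successors, which are also bases.

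- If some letter adds between 1 and k points to A, fix one such letter a. The only successor is A⁺ = A ∪ cov(a).
- Otherwise, all sets A ∪ cov(a) ≠ A are successors, and we put A⁺ = A.

A sequence of successors has at most d steps, of which at most √d are of the second kind. So there are at most (d+1)m^√d bases, and the full set is one of them. Order the bases linearly, with smaller sets first. For a span X, let A(X) be the last base contained in X.

Let 𝒮 consist of the unions of a base with the sets of at most k letters. For each span X, choose κ(X) ∈ 𝒮 with

A(X) ∪ (X ∩ A(X)⁺) ⊆ κ(X) ⊆ X.

We take κ(X) = X if X ∈ 𝒮. Otherwise, we add to A(X) one letter contained in X for each of the at most k missing points.

Let N have the states 𝒮, start in ∅, and move from X to κ(X ∪ cov(a)) on a. Its final state is the full set. Every non-empty member of 𝒮 arises from a smaller member by adding one letter. We can thus name each state by a word that leads to it and covers exactly that set. This makes N a conjecture.

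The current state is always contained in the set covered so far, so N accepts only periods. Conversely, run N on a word that satisfies the condition. Along the run, A(X) never decreases in our order, so it is eventually a constant A. Suppose that A is not the full set.

- If A is of the first kind, the state retains every point of A⁺ that is covered from then on. It eventually contains the later base A⁺.
- If A is of the second kind, the next letter not contained in A produces a later base.

Both cases contradict the choice of A. So N reaches its final sink on every word that satisfies the condition, and hence on every suffix of such a word. All four readings are therefore correct.

**Lemma 5.** *Every satisfiable generalised Büchi condition with d points and m letters has a conjecture with at most (d+1)(m+1)^{2√d+1} states that is correct in all four readings.*

## 6 The Learner against Particular Oracles

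For prefix-independent languages, the periodic and limit FDFAs coincide. We now give two targets on which the limit FDFA is small but the LST learner is slow, and then return to L_n.

**Shortest counterexamples.** Number the points of G_q from 1 to d, and add a letter #. Let G′_q be recognised by the following DBA with O(d²) states. It waits for the points in turn and ignores #, except that it enters a rejecting sink after d+2+p consecutive letters # while waiting for the point p.

Its states are pairwise inequivalent. Only the sink has the empty language, so equivalent states need the same number of letters # to reach it. Two distinct states that need the same number wait for different points. After a line that avoids both points, they need different numbers. The limit FDFA of G′_q therefore has O(d⁴) states.

Let the oracle return shortest counterexamples, with ties broken arbitrarily. We show by induction that, until N has more than T_q states, there is one leading state and no representative or experiment contains #.

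If this holds, then s# has the row of s for each s ∈ S, because isolated letters # are ignored and #^ω is rejected. So N is a conjecture for G_q with additional loops on #. The prefixes of a representative cover distinct sets, so |s| ≤ d for all s ∈ S. The defect provided by Lemma 4 then yields a counterexample of length at most d+2.

Let (u,v) be the shortest counterexample returned. Both G′_q and B(N) reject u#^ω, so v contains a letter other than #. Hence uv^ω has no d+3 consecutive letters #, and erasing all letters # changes its status in neither language. By minimality, u and v contain no #.

The learner's analysis therefore uses only words without #. On those, G′_q agrees with the prefix-independent G_q. So the leading DFA is not refined, and N gains a state through an experiment without #. This completes the induction.

**Lemma 6.** *On G′_q, against every oracle that returns shortest counterexamples, the LST learner exceeds T_q states while having received only counterexamples of length at most d+2.*

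**Shortest decompositions.** The remaining two examples depend on a choice that Li et al. [2024] leave open, namely which decomposition of a counterexample is analysed. For these two examples we assume that it is the shortest suitable one.

Only one situation will arise: N has no final state, and the oracle returns v^ω ∈ L for a word v that is not a proper power. The learner then analyses (ε,v). Its refinement rule finds the shortest prefix x of v = xe with N(x)e ∉ P(L), and adds the experiment e. The leading DFA is unchanged.

**A reachability language.** Let n ≥ 3. Let a act on {1,…,n} as the transposition (1 2), and b as the cycle (1 2 … n). Write π(x) for the permutation of x ∈ {a,b}\*, composed from left to right. Each adjacent transposition has a word of length n+1, so every permutation has a non-empty word of length O(n³).

The DBA for W_n has the states 1,…,n, a state n′ and an accepting sink, and starts in 1. The letters a and b act as above, with n′ treated as n. The letter # fixes 1,…,n−1, and leads from n to n′ and from n′ to the sink. The words a^ω, #a^ω and b^i##a^ω distinguish all n+2 states. So the limit FDFA of W_n has O(n²) states. For x ∈ {a,b}\*, we have

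(6) *x##aa ∈ P(W_n) if, and only if, 1 and n lie on the same cycle of π(x).*

The oracle will ensure that each experiment other than ε has the form y##aa with y ∈ {a,b}⁺. Then s# has the row of s for every s ∈ {a,b}\*. All representatives therefore remain in {a,b}\*, and N has no final state.

While N has fewer than n! states, some x ∈ {a,b}\* of length O(n³) satisfies π(N(x)) ≠ π(x). Choose a shortest such x, and let τ = π(N(x))π(x)⁻¹. There is an n-cycle γ such that 1 and n lie on different cycles of τγ.

- If τ sends 1 to p ≠ 1, let γ send p to 1. Then τγ fixes 1.
- Otherwise, τ sends some p ∉ {1,n} to some p′ ∉ {1,p}. Let γ send p′ to 1 and 1 to p. Then (1 p) is a cycle of τγ.

Choose y ∈ {a,b}⁺ of length O(n³) with π(xy) = γ, and return (xy##aa)^ω. This is a counterexample by (6). Replacing a proper prefix of x by its representative leaves the permutation γ unchanged. Replacing all of x turns it into τγ. So the learner adds the experiment y##aa and gains a state, as required.

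**Lemma 7.** *If the LST learner analyses shortest decompositions, an oracle with counterexamples of length O(n³) can force a progress DFA with n! states on W_n.*

**All letters infinitely often.** Let Σ = {a₁,…,a_n} with n ≥ 3. The periods of L_n are the words that contain all letters. An experiment e thus *checks* whether a word contains the set of letters missing from e.

List the subsets of {a₁,…,a_{n−2}} as A₀ = ∅, A₁, A₂, …, by increasing largest index and then by decreasing size. Each initial segment of this list is closed under union. Removing the largest letter of a non-empty set gives an earlier set.

Suppose that the checked sets are Σ, A₁,…,A_k, and that the representatives have the letter sets A₀,…,A_k, without repeated letters. This holds initially for k = 0. No word of S ∪ SΣ contains all letters, so its row is determined by the largest of A₀,…,A_k that it contains. The table is therefore closed and has no final state. A letter a loops on the state for A_j unless it extends A_j to another of the listed sets A₀,…,A_k.

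Let a be the largest letter of A_{k+1}, let s represent A_{k+1} \ {a}, and let e list the letters outside A_{k+1}. The oracle returns (sae)^ω. This counterexample has length n, which is the shortest possible. The prefixes of s represent themselves, whereas N(sa) = s and se misses a. So the learner adds e, which checks A_{k+1}. Closing the table adds exactly one representative, with this letter set, and the assumption holds for k+1.

**Lemma 8.** *If the LST learner analyses shortest decompositions, an oracle that returns shortest counterexamples can force at least 2^(n−2) states and 2^(n−2) equivalence queries on L_n.*

## 7 Concluding Remarks

Lemmas 1 and 2 give our main result.

**Theorem 1.** *For each n, there is a DBA with 8n states over six letters on which the LST learner outputs at least 2^n reachable states, for every oracle. The same holds for every table- or tree-based FDFA learner that outputs a correct DBA B(N), whatever its counterexample analysis.*

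On this family, even the best run matches the bound of Li et al. [2024] up to the degree of the polynomial. To see this, note that x is a period of H_n exactly when the partial map given by its failure-free runs has no cycle. This map shifts h by a fixed even amount, so there are at most n·5^{8n} such maps. The periodic FDFA of H_n therefore has 2^O(n) states. Complementing the target gives the same lower bound for their co-Büchi learner.

Lemmas 1, 4 and 5 cover the other readings.

**Theorem 2.** *For infinitely many d, there is a generalised Büchi condition with d sets and 2d letters on which every table- or tree-based FDFA learner needs 2^Ω(√d log d) progress states, for every oracle and each of the four readings. For conjectures in the sense of Definition 1, this exponent is optimal up to a constant factor among such conditions with polynomially many letters.*

Lemmas 6 and 7 show that the periodic FDFA in the known bound is not an artefact of its proof.

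**Theorem 3.** *The time used by the LST learner is not bounded by any polynomial in the sizes of the minimal DBA, the limit FDFA, the alphabet and the longest counterexample received so far. This holds for every oracle that returns shortest counterexamples. If the learner analyses shortest decompositions, an oracle can force (d−2)! states on a d-state reachability automaton over three letters, using counterexamples of length O(d³).*

The last bound has the right order in the exponent. A periodic progress DFA of a d-state DBA has at most (2d)^d states, since it suffices to record, for each state, its successor and whether an accepting transition occurred. The known time bound is thus 2^O(d log d) for polynomial alphabets and counterexamples. Reachability languages, by contrast, are weak and can be learned in polynomial time without FDFAs [Maler and Pnueli, 1995].

Our results limit a method and do not show that DBAs are hard to learn by other means. Also, Lemmas 3 and 5 only show that small conjectures exist, and we do not claim that an oracle can steer the LST learner to them. Theorem 1 does identify what a polynomial DBA learner based on FDFAs must change. It has to use a leading DFA that separates equivalent prefixes, a different translation, or progress DFAs that violate (C1) or (C2).
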